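# The Token Complexity of Macro-action Beaming for Autoregressive Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much **macro-action beaming**, the resampling of continuations from shared prefixes, can reduce the token cost of estimating a policy gradient from binary rewards. In the worst case, no method saves more than half of the tokens used by independent rollouts. Given the advantage variance at each position, we find the minimax cost of marker-based beaming up to an absolute constant, and attain it with fixed cuts at dyadic distances from the two ends of the response. Branching on observed rewards gains at most a further factor of order $\log H$ for responses of $H$ tokens, and we construct an example that achieves this gain.

## 1 Introduction

The Generalized Policy Gradient (GPG) Theorem of Mao, Dong and Dou [1] writes the policy gradient as a sum over segments of arbitrary length, called macro-actions. Their pipeline, instantiated as ARPO [2], cuts responses at marker tokens, samples new continuations at the cuts, and computes advantages on the resulting tree. The theorem gives the same gradient for every segmentation, so it does not say how much this freedom is worth compared with GRPO [3].

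We therefore ask: **With the best segmentation, beaming rule and advantage estimator, how many tokens does an accurate gradient cost?**

For responses of $H$ tokens we give three answers.

1. Independent rollouts need about $H^2/\varepsilon$ tokens for worst-case squared error $\varepsilon$. Every method needs about half as many or more, and one cut at the midpoint reaches $27/32$ as many.
2. If the advantage variance is bounded position by position, an explicit formula gives the optimal cost over all marker rules, up to a constant. Beaming gains more than a constant only when the reward is decided near the start or the end.
3. Looking at rewards before branching can beat every marker rule. The largest possible gain is $\Theta(\log H)$.

Our lower bounds allow biased and nonlinear estimators, as well as off-policy tokens.

## 2 Preliminary

### 2.1 Macro-action Policy Gradient

Fix a prompt and a differentiable autoregressive policy $\pi_\theta$ with full support on a finite vocabulary. A response $a$ has $H=2h$ tokens and a deterministic reward $R(a)\in\{-1,1\}$. A prefix of length $t$ is a *node* of depth $t$. Its value is $V_t=\mathbb E[R\mid a_{\le t}]$.

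The score of the macro-action occupying an interval $D$ of positions is
$$S_D=\sum_{t\in D}\nabla_\theta\log\pi_\theta(a_t\mid a_{<t}).$$
It has mean zero given the tokens before $D$. For every partition of $[1,H]$ into intervals,
$$g:=\nabla_\theta\mathbb E[R]=\sum_D\mathbb E[R\,S_D].$$

We consider policies that satisfy, on every response and interval,
$$\|S_D\|^2\le |D|. \tag{1}$$
This holds when token scores are orthogonal with norm at most one, as for a rescaled tabular softmax. Our upper bounds use (1). Our lower bounds also hold for every larger class of policies.

The **coin policy** $\pi^M$ has tokens $a_t=(x_t,y_t)\in\{-1,1\}\times\{1,\dots,M\}$, drawn with probability $e^{\theta_tx_t}/(2M\cosh\theta_t)$ and evaluated at $\theta=0$. It satisfies (1) with equality. Here $g_s=\mathbb E[Rx_s]$, so Bessel's inequality gives $\|g\|^2\le\operatorname{Var}R\le1$.

### 2.2 Beaming Algorithms

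An *algorithm* knows the policy. It submits responses, observes their rewards, and outputs an estimate $\hat g$. It may be randomized and adaptive. Its *error* is $\mathbb E\|\hat g-g\|^2$.

Let $n_t$ be the number of distinct depth-$t$ prefixes of the submitted responses. Shared tokens are paid for once, so a budget of $B$ tokens means
$$n_1\le\dots\le n_H,\qquad \sum_t n_t\le B. \tag{2}$$
In particular, $n_t\le B/h$ for $t\le h$.

An algorithm is **blind** if it chooses all its responses before seeing any reward. Branching at tags, line breaks or high-entropy tokens, as in [1], is blind.

### 2.3 Variance Profiles

A **profile** is a vector $v$ with $v_t>0$ and $\sum_tv_t\le1$. Write $v(D)=\sum_{t\in D}v_t$. A reward *obeys* $v$ if
$$\mathbb E(V_t-V_{t-1})^2\le v_t\quad\text{for all }t.$$
The left side is the advantage variance at position $t$. These variances sum to $\operatorname{Var}R$.

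Define
$$\mathcal E_B(v)=\sup_{\pi}\ \inf_{\text{budget-}B\text{ algorithms}}\ \sup_{R\text{ obeying }v}\mathbb E\|\hat g-g\|^2,$$
where $\pi$ ranges over all policies satisfying (1), on all finite vocabularies. Define $\mathcal E_B^{\rm blind}(v)$ in the same way using blind algorithms. The algorithm may depend on $v$. The vocabulary must be allowed to grow with $B$, since otherwise a large budget could enumerate all responses.

## 3 Token Complexity Theorems

### 3.1 Statements

**Theorem 1 (worst case).** *For the binary coin policy $\pi^1$, let $\mathcal W_B$ be the minimax error over all algorithms and all binary rewards. If $H\to\infty$, $B/H^2\to\infty$ and $\log B=o(H)$, then*
$$\Big(\frac12-o(1)\Big)\frac{H^2}{B}\le\mathcal W_B\le\Big(\frac{27}{32}+o(1)\Big)\frac{H^2}{B}.$$
*For algorithms limited to $B/H$ responses, the minimax error is $(1+o(1))H^2/B$.*

Choose $J$ with $2^{J-1}\le h<2^J$. For $1\le j\le J$, define the **opening** and **closing blocks**
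$$O_j=\{t\le h:2^{j-1}\le t<2^j\},\qquad C_j=\{t>h:2^{j-1}\le H+1-t<2^j\}.$$
They partition the positions in the order $O_1,\dots,O_J,C_J,\dots,C_1$. Put
$$\alpha_j=\sqrt{2^jv(O_j)},\qquad \omega_j=\sqrt{2^jv(C_j)},\qquad \Gamma(v)=H\big(\|\alpha\|_1+\|\omega\|_1\big)^2 .$$
Below, "large $B$" means $B\ge B_0(H,v)$. All implied constants are absolute.

**Theorem 2 (marker-based beaming).** *For every profile and all large $B$,*
$$\frac{\Gamma(v)}{300B}\le\mathcal E^{\rm blind}_B(v)\le\frac{1280\,\Gamma(v)}{B}.$$
*The upper bound holds for all $B\ge10H$. It uses an unbiased on-policy estimator that resamples only at the starts of the $2J$ blocks.*

**Theorem 3 (reward-dependent beaming).** *For every profile and all large $B$,*
$$\mathcal E_B(v)\ge\frac{H(\|\alpha\|_2+\|\omega\|_1)^2}{300B}\ge\frac{\Gamma(v)}{300JB}.$$
*For $v_t=1/(t(t+1))$ and all large $B$,*
$$\mathcal E_B(v)=\Theta\Big(\frac{H\log H}{B}\Big),\qquad \mathcal E_B^{\rm blind}(v)=\Theta\Big(\frac{H\log^2H}{B}\Big).$$

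A fixed segmentation that serves every profile needs the logarithmic number of macro-actions used in Theorem 2.

**Proposition 4.** *Fix $K$ depths, including $0$. Consider blind algorithms that draw at most $B$ tokens from the policy and start new continuations only at those depths. For some profile $v$ and all large $B$, their minimax error is $\Omega(H^{1/K}\Gamma(v)/B)$.*

We prove the lower bounds next and the upper bounds in Section 4.

### 3.2 Derivation of the Lower Bounds

The proof hides a weak signal in a random reward whose noise accumulates along the prefix tree. There are six steps.

**Step 1: A random binary reward.** Use the policy $\pi^M$. Choose:

- variances $w_t\ge0$ with $\sum_tw_t\le1$;
- weights $\lambda_t\in[0,1]$;
- sets $A_t\subseteq\{1,\dots,t\}$, equal to $\{1,\dots,t\}$ unless stated otherwise;
- numbers $0<\eta\le1/8$ and $0<r\le\eta/\sqrt H$.

Draw $\beta_1,\dots,\beta_H$ independently with density $\frac{15}{16r}(1-b^2/r^2)^2$ on $[-r,r]$. This density has Fisher information $10/r^2$. For a node $u$ of depth $t$, put
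$$f_u=\eta\lambda_t\sin\Big(\sum_{s\in A_t}\beta_sx_s\Big),\qquad F_t=1-\sum_{s>t}w_s .$$

Give the root the label $\sqrt{F_0}$. Given $\beta$ and the labels at smaller depths, label the nodes $u$ of depth $t$ independently by $U_u\in\{\pm\sqrt{F_t}\}$, with mean $U_{\mathrm{parent}(u)}+w_tf_u$. If $w_t=0$, copy the parent's label. Since $F_H=1$, the leaf labels define a binary reward $R$. This reward is fixed before the algorithm starts.

Let $u'$ be an ancestor of $u$, and let $P$ be the interval of depths after $u'$ up to $u$. Given $\beta$ and $U_{u'}$, the label $U_u$ has mean $U_{u'}+\delta$, where
$$\delta=\sum_{t\in P}w_tf_{u_{\le t}},\qquad |\delta|\le\eta\,w(P).$$
Its variance is
$$w(P)-2U_{u'}\delta-\delta^2\in\big[(1-3\eta)w(P),\ (1+2\eta)w(P)\big]. \tag{3}$$
For a single step with $w_t>0$, positivity of (3) shows that the prescribed mean lies strictly between $\pm\sqrt{F_t}$. The construction is therefore well defined.

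Let $\bar g=\mathbb E[g\mid\beta]$. Suppose $w_t=0$ for all $t\le t_0$, where $0\le t_0<H$. Given $\beta$, the gradient $g$ is an average of $(2M)^{t_0+1}$ independent vectors of norm at most $\sqrt H$, one for each node of depth $t_0+1$. Hence
$$\mathbb E\|g-\bar g\|^2\le H(2M)^{-t_0-1}. \tag{4}$$

**Step 2: The information in a tree.** In the tree of submitted responses, mark the root, all nodes of depth $h$, and all shallower nodes with at least two children. A **piece** is the path from a marked node up to, but excluding, its nearest marked proper ancestor. There are at most $2n_h$ pieces. In formulas we identify a piece with its interval of depths.

**Lemma 5.** *Let $m_s=\sum_{t:s\in A_t}w_t\lambda_t$ and $\kappa=10/(\eta r)^2$. Then*
$$\mathbb E\|\hat g-\bar g\|^2\ge(1-4\eta)\sum_s\frac{m_s^2}{i_s+\kappa}\ge(1-4\eta)\frac{(\sum_sm_s)^2}{\sum_si_s+H\kappa} \tag{5}$$
*in each of the following cases.*

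*(a) The algorithm is arbitrary, and $i_s=\sum_{t:s\in A_t}w_t\lambda_t^2\,\mathbb En_t$.*

*(b) The algorithm is blind, all $w_t>0$, $\lambda_t=0$ for $t>h$, and*
$$i_s=\mathbb E\sum_{\text{pieces }P}\frac{\big(\sum_{t\in P:\,s\in A_t}w_t\lambda_t\big)^2}{w(P)} .$$

*Proof.* We enlarge the transcript by including the algorithm's random seed and some labels.

In case (a), after each submission, reveal the labels of its new nodes from top to bottom. Given the past, each new label has the two-point law determined by its parent.

In case (b), the seed determines the tree. Reveal the labels of the marked nodes from top to bottom. Each has the two-point law determined by its nearest marked ancestor. Given these labels, the law of the rewards does not depend on $\beta$.

In both cases, the derivative in $\beta_s$ of the log-likelihood is a sum of martingale differences, one for each revealed label. Copied labels contribute zero. A law on two fixed points with mean $\mu$ has Fisher information $(\partial_s\mu)^2$ divided by its variance. Since $|\partial_sf_u|\le\eta\lambda_t\mathbf 1[s\in A_t]$, (3) bounds the expected information of the transcript by
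$$\mathcal I_s\le\frac{\eta^2}{1-3\eta}\,i_s .$$

Next, $\mathbb E[R(a)\mid\beta]=\sqrt{F_0}+\sum_tw_tf_{a_{\le t}}$. Multiplying by $x_s$ and averaging over $a$ gives
$$\bar g_s=\eta\sum_{t:s\in A_t}w_t\lambda_t\sin\beta_s\prod_{l\in A_t\setminus\{s\}}\cos\beta_l .$$
As $\|\beta\|^2\le\eta^2$, we have $\partial_s\bar g_s\ge\eta(1-\eta^2/2)m_s$.

We finish with the van Trees argument [4]. Let $q$ be the joint density of $\beta$ and the transcript. The prior vanishes at its endpoints, so integration by parts gives
$$\mathbb E[(\hat g_s-\bar g_s)\,\partial_s\log q]=\mathbb E\,\partial_s\bar g_s .$$
Also $\mathbb E(\partial_s\log q)^2=\mathcal I_s+10/r^2$. By Cauchy–Schwarz,
$$\mathbb E(\hat g_s-\bar g_s)^2\ge(1-\eta^2)(1-3\eta)\frac{m_s^2}{i_s+\kappa}.$$
Summing over $s$ proves the first inequality in (5). The second is Cauchy–Schwarz again. ∎

**Step 3: The lower bounds of Theorem 1.** Take $M=1$, fix $\eta$, and set $r=\eta/\sqrt H$, so that $\kappa=10H/\eta^4$. Let $t_0=\lceil\eta H\rceil$ and $T=\sum_{t>t_0}t$. For $t>t_0$ set
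$$w_t=t/T,\qquad\lambda_t=t_0/t,$$
and set both to zero elsewhere. In Lemma 5(a),
$$\sum_sm_s=\sum_tt\,w_t\lambda_t=t_0,\qquad \sum_si_s=\sum_tt\,w_t\lambda_t^2\,\mathbb En_t\le\frac{t_0^2B}{T}.$$
Thus
$$\mathbb E\|\hat g-\bar g\|^2\ge\frac{(1-4\eta)T}{B+10H^2/\eta^6}.$$
Here $T=(1-\eta^2+o(1))H^2/2$. By (4) and $\log B=o(H)$, we have $\mathbb E\|g-\bar g\|^2=o(H^2/B)$. The triangle inequality in $L^2$ lets us replace $\bar g$ by $g$. Some fixed reward has at least the average error. Letting $\eta\downarrow0$ gives the constant $1/2$.

If at most $B/H$ responses are submitted, take $w_H=\lambda_H=1$ and all other entries zero. Then $m_s=1$ and $i_s\le B/H$, and the same argument gives the constant $1$.

**Step 4: Enforcing a profile.**

**Lemma 6.** *Given a profile $v$, take $w=v/2$, $\eta=1/8$ and $r=\frac18\min_t\sqrt{v_t}$. In either case of Lemma 5, some reward obeying $v$ causes error at least*
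$$\frac12\sum_s\frac{m_s^2}{i_s+\kappa}-o(1).$$
*The term $o(1)$ tends to zero as $M\to\infty$, uniformly over algorithms.*

*Proof.* The radius $r$ is allowed because $\min_tv_t\le1/H$. For a response $a$, put
$$W_t=U_{a_{\le t}}-U_{a_{<t}}-w_tf_{a_{\le t}},\qquad Z=\sum_tw_tf_{a_{\le t}} .$$
Write $\mathbb E_\pi$ for the average over $a$ with $\beta$ and the labels fixed. Let $Z_t=\mathbb E_\pi[Z\mid a_{\le t}]$ and $e_t=\mathbb E_\pi[\sum_{s>t}W_s\mid a_{\le t}]$. Since $R=\sqrt{F_0}+\sum_tW_t+Z$,
$$V_t-V_{t-1}=W_t+(Z_t-Z_{t-1})+(e_t-e_{t-1}).$$
We bound the three terms.

- Given $\beta$, the quantity $\mathbb E_\pi W_t^2$ averages $2M$ independent bounded variables, one for each first token. By (3), its mean is at most $5v_t/8$.
- Changing token $t$ changes $Z$ by at most $2\eta r$. Hence $|Z_t-Z_{t-1}|\le\sqrt{v_t}/32$.
- Fix a node of depth $t<H$, and condition on $\beta$ and all labels up to that depth. Its value averages $2M$ independent variables in $[-1,1]$, and $e_t$ is its deviation from the conditional mean. Hence $\mathbb Ee_t^2\le1/(2M)$. Also $e_H=0$.

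Since $\sqrt{5/8}+1/32<1$, the reward obeys $v$ with probability tending to one.

Projecting $\hat g$ onto the unit ball does not increase its error or change its submissions. After this projection the loss is at most $4$, so rewards that do not obey $v$ contribute $o(1)$ to the average error. Now apply Lemma 5, together with (4) for $t_0=0$. ∎

The definition of $\mathcal E_B$ includes a supremum over policies, so we let $M\to\infty$ for each fixed $B$. In Step 5, $o(1)$ refers to $B\to\infty$.

**Step 5: The lower bounds of Theorems 2 and 3.** Let $I_j=(2^{j-2},2^{j-1}]\cap\mathbb Z$. These sets are disjoint, and $|I_j|\ge2^{j-2}$. We apply Lemma 6 three times.

*Closing blocks, any algorithm.* For $l\in I_j$, the depth $H+1-l$ is at least $\max C_j$. Therefore (2) gives
$$\sum_j2^jn_{\max C_j}\le4B.$$
Set $\lambda_t=c\,2^j/\omega_j$ on $C_j$ and $\lambda_t=0$ for $t\le h$, with $c>0$ small enough that all $\lambda_t\le1$. In case (a),
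$$\sum_sm_s\ge\frac{ch}{2}\|\omega\|_1,\qquad \sum_si_s\le\frac{c^2H}{2}\sum_j2^j\,\mathbb En_{\max C_j}\le2c^2HB .$$
Hence
$$\mathcal E_B(v)\ge(1-o(1))\frac{H\|\omega\|_1^2}{64B}. \tag{6}$$

*Opening blocks, any algorithm.* Set $\lambda_t=\mathbf 1[t\le h]$ and $Q=\sum_{t\le h}tw_t\ge\|\alpha\|_2^2/4$. In case (a), $\sum_sm_s=Q$ and $\sum_si_s\le QB/h$. Hence
$$\mathcal E_B(v)\ge(1-o(1))\frac{H\|\alpha\|_2^2}{16B}. \tag{7}$$

*Opening blocks, blind algorithm.* Keep this $\lambda$, and take $A_t=I_j$ for $t\in O_j$. Define
$$\xi_j=\mathbb E\sum_P\frac{w(P\cap O_j)}{w(P)}.$$
Each piece divides one unit among the blocks that it crosses. Therefore $\sum_j\xi_j\le2\mathbb En_h\le4B/H$.

For $s\in I_j$, case (b) gives $m_s=w(O_j)$ and $i_s\le w(O_j)\xi_j$. Also $|I_j|\,w(O_j)\ge\alpha_j^2/8$. By Cauchy–Schwarz,
$$\frac12\sum_s\frac{m_s^2}{i_s+\kappa}\ge\frac1{16}\sum_j\frac{\alpha_j^2}{\xi_j+\kappa/w(O_j)}\ge\frac{\|\alpha\|_1^2}{16\big(4B/H+\kappa\sum_j1/w(O_j)\big)} .$$
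Hence
$$\mathcal E^{\rm blind}_B(v)\ge(1-o(1))\frac{H\|\alpha\|_1^2}{64B}. \tag{8}$$

Now use $\max(x^2,y^2)\ge(x+y)^2/4$. Equations (6) and (8) give the lower bound of Theorem 2. Equations (6) and (7), with $\|\alpha\|_1\le\sqrt J\|\alpha\|_2$, give the general bound of Theorem 3.

For $v_t=1/(t(t+1))$, we have $\alpha_1=1$, $\alpha_j=1$ for $j<J$, and $\alpha_J\le1$. Moreover $\omega_j\le2^j/(\sqrt2h)$, so $\|\omega\|_1<3$. Thus $\Gamma(v)=\Theta(H\log^2H)$ and $H(\|\alpha\|_2+\|\omega\|_1)^2=\Theta(H\log H)$.

**Step 6: Proof of Proposition 4.** List the permitted depths below $h$, followed by $h$. The ratios $(q+1)/(\ell+1)$ of consecutive entries $\ell<q$ have product $h+1$. Some consecutive pair therefore satisfies $q/(\ell+1)\ge H^{1/K}/4$.

Set $v_{\ell+1}=1/2$ and all other $v_t=H^{-3}$. Then $\Gamma(v)=O(H(\ell+1))$. Use Lemma 6 in case (b), with $\lambda_q=1$ and all other weights zero. For $s\le q$, we have $m_s=w_q$.

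With probability at least $1-B^2/M$, all drawn tokens are distinct, so the tree branches only at permitted depths. On this event, each of the $n_q\le B/h$ pieces containing depth $q$ also contains depth $\ell+1$, and so has $w(P)\ge1/4$. The random sum defining $i_s$ is always at most $B$. Hence
$$i_s\le4w_q^2B/h+B^3/M.$$
Letting $M\to\infty$ and then taking $B$ large gives error $\Omega(qH/B)=\Omega(H^{1/K}\Gamma(v)/B)$. ∎

### 3.3 Relation with Existing Methods

**(1) Sequence-level estimation.** The one-segment case of GPG with an exact baseline averages $(R-V_0)S_{[1,H]}$ over independent responses. For the coin policy, one sample has variance between $(H-1)\operatorname{Var}R$ and $H\operatorname{Var}R$. Its guarantee for a profile is thus about $H^2\sum_tv_t/B$.

**(2) Arbitrary beaming.** Let
$$\bar d=\frac{\sum_tv_t\min(t,H+1-t)}{\sum_tv_t}$$
be the variance-weighted distance to the nearer end. Since $\|\alpha\|_2^2+\|\omega\|_2^2\ge\bar d\sum_tv_t$, Theorem 3 shows that *no algorithm improves the sequence-level guarantee by more than $O(H/\bar d)$*. In particular, knowing that one token in the middle carries almost all the variance is worth only a constant factor.

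The table gives budget times error, up to constants.

| Profile | Sequence-level | Best blind | Best overall |
|---|---|---|---|
| $v_t=1/H$ | $H^2$ | $H^2$ | $H^2$ |
| $v_k=1/2$, others $H^{-3}$ | $H^2$ | $H\min(k,H+1-k)$ | $H\min(k,H+1-k)$ |
| $v_t=1/(t(t+1))$ | $H^2$ | $H\log^2H$ | $H\log H$ |

## 4 Implementation of the Upper Bounds

All three constructions sample from the policy. Distinct continuations are independent given their prefixes.

### 4.1 Midpoint Beaming

For Theorem 1, the estimator $RS_{[1,H]}$ is unbiased and has squared norm $H$. Averaging $\lfloor B/H\rfloor$ copies gives the constant $1$.

To improve it, sample a first half with score $S$. Complete it twice, obtaining suffix scores $X,X'$ and rewards $R,R'$. Put
$$G=\tfrac12(R+R')S+\tfrac12\big(R-\tfrac12R'\big)X+\tfrac12\big(R'-\tfrac12R\big)X' .$$
This is unbiased because $\mathbb E[R'X]=\mathbb E[RX']=0$.

For the coin policy, $S$ is orthogonal to $X$ and $X'$, and all three have squared norm $h$. Expanding gives
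$$\|G\|^2=\tfrac98h+\big(\tfrac58RR'-\tfrac12\big)\langle X,X'\rangle .$$
Given the first half, the last term has mean $\frac58\|\mathbb E[RX\mid a_{\le h}]\|^2\le\frac58$, by Bessel's inequality. One copy costs at most $3h$ tokens. Averaging $\lfloor B/(3h)\rfloor$ copies gives the constant $27/32$ and completes Theorem 1. ∎

### 4.2 Dyadic Beaming

**Segmentation and beam widths.** Use the $2J$ blocks as macro-actions. Let $\tilde b_j$ be the least power of two that is at least
$$\max\Big(1,\ \frac{H\omega_j}{2^j\|\omega\|_1}\Big),$$
and put $b_j=\max_{i\ge j}\tilde b_i$. Then $b_{j+1}$ divides $b_j$. Since $2^J\le H$,
$$\sum_j|C_j|b_j\le\sum_i2^i\tilde b_i\le4H,\qquad \sum_j\frac{v(C_j)}{b_j}\le\frac{\|\omega\|_1^2}{H}=:\nu . \tag{9}$$

**Beaming.** To evaluate a node at a block boundary, first extend it by a single path to depth $h$, if it is shallower than that. Then split every path equally at the block boundaries, so that $b_j$ paths cross each remaining block $C_j$. Let $\hat V$ be the mean reward of the leaves.

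**Advantage estimation.** For a block $D$, sample the prefix before $D$ and two macro-actions on $D$. Evaluate their endpoints independently, and put
$$G_D=\tfrac12(\hat V-\hat V')(S_D-S_D').$$
Each evaluation is conditionally unbiased, so $\mathbb EG_D=\mathbb E[RS_D]$. By (1), $\|G_D\|^2\le|D|(\hat V-\hat V')^2$. By (9), the cost is at most $10H$.

Value increments on distinct sampled segments are uncorrelated. A block crossed by $b$ equally weighted paths therefore contributes at most its $v$-mass divided by $b$ to the variance of an evaluation. Hence $\mathbb E\|G_D\|^2\le\sigma_D^2$, where
$$\sigma_{O_j}^2=2^j\Big(\sum_{i\ge j}v(O_i)+\nu\Big),\qquad \sigma_{C_j}^2=2^j\big(v(C_j)+\nu\big).$$
Since $\sum_{k\ge0}2^{-k/2}<3.5$,
$$\sigma:=\sum_D\sigma_D\le\sum_j\sum_{i\ge j}2^{(j-i)/2}\alpha_i+\|\omega\|_1+2\sqrt\nu\sum_j2^{j/2}\le8\big(\|\alpha\|_1+\|\omega\|_1\big).$$

Choose one block $D$ with probability $\sigma_D/\sigma$, and return $\sigma G_D/\sigma_D$. This is unbiased for $g$ and has second moment at most $\sigma^2$. For $B\ge10H$, average $\lfloor B/(10H)\rfloor\ge B/(20H)$ copies. The error is at most $1280\,\Gamma(v)/B$, which completes Theorem 2. ∎

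### 4.3 Disagreement Beaming

It remains to attain error $O(H\log H/B)$ for $v_t=1/(t(t+1))$. We branch further only where two rewards disagree. The probability of reaching a prefix then depends on unknown values. Following *both* members of each disagreeing pair cancels the dependence on values at earlier cuts.

Let $L=\lfloor\log_4H\rfloor$. Put $d_k=4^k-1$ for $0\le k\le L$, and $d_{L+1}=H$. The macro-actions occupy $D_k=(d_k,d_{k+1}]$, so $|D_k|\le3\cdot4^k$. A **level-$k$ pair** $(a^+,a^-)$ consists of responses with rewards $+1$ and $-1$ that share their first $d_k$ tokens.

1. Sample two independent responses. If their rewards differ, record them as a level-$0$ pair.
2. For each member $a$ of each recorded level-$k$ pair with $k<L$, sample two completions of $a_{\le d_{k+1}}$. Record each completion whose reward differs from $R(a)$, together with $a$, as a level-$(k+1)$ pair.
3. Return
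$$G=\sum_{k=0}^L2^{-k}\sum_{\text{recorded level-}k\text{ pairs}}\big(S_{D_k}(a^+)-S_{D_k}(a^-)\big).$$

**Unbiasedness.** Let $p(u)=\Pr(R=1\mid u)$. For a possible level-$k$ pair with common depth-$d_k$ prefix $u$, define
$$\mu_k(a^+,a^-)=\pi(u)\,\pi(a^+\mid u)\,\pi(a^-\mid u).$$
We claim that this pair is recorded $2^{k+1}\mu_k(a^+,a^-)$ times in expectation. This is clear for $k=0$.

Assume the claim at level $k$. A successful response $a^+$ with depth-$d_k$ prefix $u$ then occurs as a member $2^{k+1}\pi(a^+)(1-p(u))$ times in expectation. Its completions contribute $2^{k+2}(1-p(u))\mu_{k+1}(a^+,a^-)$ to the expected count of a level-$(k+1)$ pair $(a^+,a^-)$. The completions of $a^-$ likewise contribute $2^{k+2}p(u)\mu_{k+1}(a^+,a^-)$. Adding the two proves the claim.

For two independent completions of a random depth-$d_k$ prefix,
$$\mathbb E[RS_{D_k}]=\tfrac12\mathbb E\big[(R-R')(S_{D_k}-S'_{D_k})\big]=2\sum_{a^+,a^-}\mu_k(a^+,a^-)\big(S_{D_k}(a^+)-S_{D_k}(a^-)\big).$$
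Together with the claim, this gives $\mathbb EG=g$.

**Cost.** The total mass of $\mu_k$ is
$$\mathbb E[p(1-p)]=\tfrac14\mathbb E(1-V_{d_k}^2)\le\tfrac14\sum_{t>d_k}v_t\le4^{-k-1}.$$
The number $N_k$ of recorded level-$k$ pairs therefore satisfies
$$\mathbb EN_k\le2^{-k-1}. \tag{10}$$
One run uses at most $2+4\sum_k\mathbb EN_k\le6$ responses in expectation.

**Second moment.** The recorded pairs form a family tree. For a level-$k$ pair $Y$, let $\phi_l(Y)$ be its expected number of level-$l$ descendants, with $\phi_k(Y)=1$.

**Lemma 7.** *For every level-$k$ pair $Y$ and every $l\ge k$, we have $\phi_l(Y)\le2^{l-k+1}$.*

*Proof.* Fix $l$. Set $z_l\equiv1/2$. For $k<l$, define
$$z_k(a)=\mathbb E_{b\sim\pi(\cdot\mid a_{\le d_{k+1}})}\Big[\mathbf 1[R(b)\ne R(a)]\big(z_{k+1}(a)+z_{k+1}(b)\big)\Big].$$
The branching rule gives $\phi_l(a^+,a^-)=2^{l-k}\big(z_k(a^+)+z_k(a^-)\big)$. It suffices to prove $z_k\le1$.

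We first show that for $k<l$, every node $u$ of depth $d_k$, and either sign,
$$\mathbb E\big[z_k(a)\mathbf 1[R(a)=\pm1]\,\big|\,u\big]\le p(u)(1-p(u)). \tag{11}$$
Use downward induction on $k$. Condition further on $u'=a_{\le d_{k+1}}$, and write $p'=p(u')$. For either sign, the conditional expectation equals
$$(1-p')\,\mathbb E\big[z_{k+1}\mathbf 1[R=1]\mid u'\big]+p'\,\mathbb E\big[z_{k+1}\mathbf 1[R=-1]\mid u'\big].$$
This equals $p'(1-p')$ if $k+1=l$, and is at most $p'(1-p')$ otherwise, by induction. Since $\mathbb E[p'\mid u]=p(u)$, Jensen's inequality gives (11).

Now $z_{l-1}(a)$ is a probability, so it is at most one. For $k<l-1$, let $\gamma=\Pr(R(b)\ne R(a))$ in the definition of $z_k(a)$. If $z_{k+1}\le1$, then (11) at level $k+1$ gives
$$z_k(a)\le\gamma+\gamma(1-\gamma)\le1. \qquad ∎$$

Let $N=\sum_kN_k$. By (1), $\|G\|\le2\sqrt3\,N$. To bound $\mathbb EN^2$, classify ordered couples of recorded pairs by their last common ancestor $Y$.

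Given $Y$, its four completions start independent families of sizes $X_1,\dots,X_4$, possibly zero. The number of couples classified at $Y$ is $1+2\sum_iX_i+\sum_{i\ne j}X_iX_j$. If $Y$ has level $k$, its conditional mean is at most
$$\Big(\sum_{l\ge k}\phi_l(Y)\Big)^2\le2\sum_{l\ge k}\phi_l(Y)\sum_{l'=k}^{l}\phi_{l'}(Y)\le\sum_{l\ge k}2^{l-k+3}\phi_l(Y),$$
by Lemma 7. The sum of $\phi_l(Y)$ over recorded level-$k$ pairs has mean $\mathbb EN_l$. By (10),
$$\mathbb EN^2\le\sum_{l=0}^L\sum_{k\le l}2^{l-k+3}\,\mathbb EN_l\le8(L+1).$$
Thus $\mathbb E\|G\|^2\le96(L+1)$.

**Meeting the budget.** Average $n=\lfloor B/(7H)\rfloor$ independent runs. Stop and output zero if the budget would be exceeded. The cost of a run has mean at most $6H$ and is bounded in terms of $H$ alone. By Hoeffding's inequality, the stopping probability decays exponentially in $B$, uniformly over policies and rewards obeying $v$.

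Since $\|g\|^2\le H$, the error is at most $96(L+1)/n+o(1/B)=O(H\log H/B)$. This completes Theorem 3. ∎

## 5 Related Work

### 5.1 Branching in Policy Optimization

Resampling from shared states appears in the vine estimator of TRPO [5] and, for language models, in VinePPO [6]. The closest recent work is EPIG-Tree [7]. It treats the rollout tree as an experiment for estimating the gradient and derives a cost-sensitive allocation for a given estimator and candidate edges. He et al. [8] prove variance reduction for sibling baselines. Lee [9] computes the bias of group baselines under shared prefixes. BranPO [10] and TRACE [11] steer sampling toward contrasting outcomes, which is also the aim of Section 4.3.

### 5.2 Lower Bounds for Policy Gradients

Huang and Jiang [12] and Kallus and Uehara [13] give Cramér–Rao and efficiency bounds for independently sampled trajectories. Samanta et al. [14] prove a lower bound for an empirical-mean estimator with random resets. Li [15] decomposes return variance into the per-token terms that define our profiles, and bounds the cost of discovering and evaluating an individual fork.

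### 5.3 Tools from Statistics and Simulation

Our random reward is a perturbed version of the broadcast process on a tree [16], analyzed with the van Trees inequality [4]. The paired difference $G_D$ is the two-sample leave-one-out estimator [17]. Geometrically spaced branching near the terminal time was used by Giles and Haji-Ali [18] for digital options. The beam widths and block probabilities follow Neyman allocation, and sampling a single random level follows Rhee and Glynn [19].

### 5.4 Our Contribution

The branching analyses above study particular estimators. We bound all estimators on all rollout trees at a given token cost. To our knowledge, the factor-two barrier, the two-sided formula $\Gamma(v)$, and the tight logarithmic gap between blind and reward-dependent branching are new.

## 6 Conclusion

Macro-action beaming saves at most half of the tokens in the worst case. For a given variance profile, $\Theta(\log H)$ fixed cuts match the minimax guarantee of every marker rule up to a constant. A larger improvement requires looking at rewards, which can gain a factor of order $\log H$ and no more.

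These results concern gradient error for one prompt with a fixed response length. They do not rule out gains from further structure in real rewards or from better exploration during training. Two quantities remain open: the exact worst-case constant in $[1/2,\,27/32]$, and $\mathcal E_B(v)$ for a general profile, which we determine only within a factor $O(\log H)$.

## References

[1] H. Mao, G. Dong, Z. Dou. GPG: Generalized Policy Gradient Theorem for Transformer-based Policies. arXiv:2512.10365.

[2] G. Dong et al. Agentic Reinforced Policy Optimization. arXiv:2507.19849.

[3] Z. Shao et al. DeepSeekMath: Pushing the Limits of Mathematical Reasoning in Open Language Models. arXiv:2402.03300.

[4] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[5] J. Schulman et al. Trust Region Policy Optimization. *ICML*, 2015.

[6] A. Kazemnejad et al. VinePPO. arXiv:2410.01679.

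[7] N. Khomich, L. Hermansson, I. Hakimi. EPIG-Tree: Compute-Optimal Branching for Gradient-Efficient Reinforcement Learning. arXiv:2609.20004.

[8] B. He, Y. Chen, X. Zhang, X. Liu. Branching Policy Optimization: Sandbox-Native Language Agent Reinforcement Learning. arXiv:2607.14171.

[9] H. Lee. Credit Assignment When Rollouts Share a Prefix. arXiv:2612.50673.

[10] Y. Zhao et al. BranPO: Scalable Contrastive Branch Sampling for Long-Horizon Agentic Reinforcement Learning. arXiv:2602.03719.

[11] H. Zou et al. TRACE: A Unified Rollout Budget Allocation Framework for Efficient Agentic Reinforcement Learning. arXiv:2606.11119.

[12] J. Huang, N. Jiang. From Importance Sampling to Doubly Robust Policy Gradient. arXiv:1910.09066.

[13] N. Kallus, M. Uehara. Statistically Efficient Off-Policy Policy Gradients. arXiv:2002.04014.

[14] A. Samanta et al. Credit Assignment with Resets in Language Model Reasoning. arXiv:2605.25507.

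[15] Y. Li. The Variance of Thought: Policy Variance, Critical Forks, and Local Credit Assignment. arXiv:2608.22467.

[16] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.

[17] W. Kool, H. van Hoof, M. Welling. Buy 4 REINFORCE Samples, Get a Baseline for Free! *ICLR Workshop*, 2019.

[18] M. Giles, A.-L. Haji-Ali. Multilevel Path Branching for Digital Options. arXiv:2209.03017.

[19] C.-H. Rhee, P. Glynn. Unbiased Estimation with Square Root Convergence for SDE Models. *Operations Research*, 2015.
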